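# Regularized Gauss-Newton Is a Universal Learner for Overparameterized Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gauss-Newton (GGN) method with a self-concordant regularizer has been proposed for training overparameterized two-layer networks, but its guarantees are local and do not address generalization. This work determines what the method can learn in polynomial time. We construct one family of strongly convex quadratic regularizers, independent of the data and of the task. On every finite-precision sample without contradictory labels, every approximate second-order stationary point of the regularized squared loss is as good as the network returned by any algorithm within a given time budget. Quality is measured by training error plus a norm that controls generalization, and the width is polynomial in the budget. GGN with small random perturbations reaches such a point in polynomial time from any initialization. Hence regularized GGN learns a problem if and only if some efficient algorithm learns it with two-layer networks. Examples include parities under arbitrary distributions, non-orthogonal teacher networks, and Gaussian multi-index models at the conjectured optimal sample exponent. The regularizers are explicit, but are not meant for practical use.

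## 1. Introduction

Second-order methods are attractive for training neural networks because they correct for ill-conditioning. The generalized Gauss-Newton (GGN) method [2] does so with a positive semidefinite model of the curvature. Most convergence proofs for such methods apply when the network stays close to its linearization [3, 4, 5], and then it learns only what a kernel method learns. In the mean-field scaling, Arbel et al. [6] prove convergence if the dynamics does not blow up, or if the output layer starts near its optimum.

Explicit regularization offers a way past kernels. Wei et al. [7] show that the global minimizer of a regularized loss can generalize better than the tangent kernel. Their optimization result, like that of [8], concerns infinitely wide networks. Adeoye, Petersen and Bemporad [1] combine GGN with a convex generalized self-concordant (GSC) regularizer. Their theorem controls the training outputs near the initialization, under conditions along the trajectory, and they study generalization by experiment. This leaves open whether a convex regularizer can make GGN succeed from arbitrary starting points, and on which problems.

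The main obstacle is the landscape. Two-layer networks have spurious local minima even for simple teachers [9, 10]. Modified objectives remove them for particular targets and input distributions [11, 12]. An auxiliary neuron removes them in general [13, 14], but gives no efficient algorithm, because the parameters may diverge.

A different line of work shows that gradient methods can simulate any efficient learner [15, 16]. It uses a deep architecture built for the purpose and a prescribed initialization, and it controls one trajectory. For standard architectures with symmetric training, universality fails [17].

In this paper, we show that a quadratic regularizer suffices to make the ordinary two-layer network universal, and that universality then holds at *every* approximate second-order stationary point. The result allows label noise and needs no assumption on the input distribution. It is best possible up to polynomial factors in time, since GGN is itself an efficient algorithm that outputs two-layer networks. To our knowledge, no earlier landscape theorem covers all efficiently learnable problems of this kind.

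The proof borrows several ideas:

- Selecting neurons by their correlation with the residual comes from conditional gradient methods [18].
- Recovering a sample from accurate gradients appears in [16].
- Encoding circuits in polynomially weighted local search goes back to [19].
- Our linear sketch is of Reed–Solomon type [20].
- The analysis of saddle points follows [21].

We prove the versions that we use.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[k]=\{1,\dots,k\}$. The average over the training sample is $\hat{\mathbb E}$. A function $\ell(x,z)$ is *biaffine* if it is affine in each of the vectors $x$ and $z$ separately. In the theorem and its proof, $\mathrm{poly}(\cdot)$ denotes a polynomial that depends only on the activation function.

## 2. GGN for Learning Two-Layer Networks

For an integer $Q\ge1$, let $\mathbb G=[-1,1]\cap Q^{-1}\mathbb Z$ and $\mathcal X=\mathbb G^d$. The sample is $S=((x_i,y_i))_{i\in[m]}$. We train all parameters $\theta=(u,v,b)\in\mathbb R^p$ of the network

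$$\Phi(x;\theta)=b+\sum_{j=1}^n v_j\,\varrho\big(\langle u_j,(x,1)\rangle\big)\tag{1}$$

on the objective

$$\mathcal L(\theta)=\hat R(\Phi(\cdot;\theta))+g(\theta),\qquad \hat R(f)=\tfrac12\hat{\mathbb E}(f(x)-y)^2 .$$

We make two assumptions.

**A.1** The activation $\varrho$ is smooth, and either $\varrho'$ or $\varrho''$ is a Schwartz function with nonzero integral.

**S.1** The sample lies in $\mathcal X\times\mathbb G$, and $x_i=x_j$ implies $y_i=y_j$.

Condition A.1 holds for the sigmoid, tanh, softplus, GELU and the SiLU used in [1]. Condition S.1 asks for finite precision. If the inputs are distinct, it allows arbitrary labels in $\mathbb G$.

**The benchmark.** We compare networks in a common format. Let $\psi(t)=\min\{1,\max\{0,t\}\}$, and define the set of *atoms*

$$\mathcal D=\big\{x\mapsto\pm\psi(\langle w,(x,1)\rangle):\ w\in([-Q,Q]\cap Q^{-1}\mathbb Z)^{d+1}\big\}.$$

A *ramp network* is an expression $h=\alpha_0+\sum_{l\ge1}\alpha_la_l$ with $a_l\in\mathcal D$ and $\alpha_l\ge0$ for $l\geq1$. We put

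$$\|h\|_1=\sum_{l\ge1}\alpha_l,\qquad \hat R_\lambda(h)=\hat R(h)+\lambda\|h\|_1 .$$

This format loses little. Consider any two-layer network with a Lipschitz activation and polynomially bounded size and weights. Piecewise linear interpolation of the activation converts it into a ramp network of polynomial size and norm, to any inverse polynomial accuracy, once $Q$ is replaced by a polynomial multiple.

Fix a universal Turing machine with polynomial simulation overhead, a budget $N$, and a seed $\varsigma\in\{0,1\}^N$. Run each program of at most $\log_2N$ bits for $N$ steps, with the sorted sample, $Q$ and $\varsigma$ as input. Call a ramp network a *candidate* if it is zero or is the output of one of these runs. Define

$$\mathrm{OPT}_N(S)=\min\{\hat R_\lambda(h):\ h\text{ is a candidate}\}.$$

Every polynomial-time algorithm is covered once $N$ is a large enough polynomial. For randomized algorithms, draw $\varsigma$ uniformly. Sorting is harmless, since a program can use the seed to shuffle the sample.

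### 2.1. Regularized GGN with a Quadratic Regularizer

Our regularizers have the form

$$g(\theta)=\tfrac12\langle\theta-\theta^\circ,\Lambda(\theta-\theta^\circ)\rangle,\qquad\Lambda\succ0.\tag{2}$$

Their third derivative vanishes, so they are GSC with constant $M_g=0$, and the learning rate rule of [1] gives a constant step $\alpha$. If $J_t$ is the Jacobian of the training outputs at $\theta_t$, the regularized GGN iteration of [1] reads

$$\theta_{t+1}=\theta_t-\alpha\big(\tfrac1mJ_t^\top J_t+\Lambda\big)^{-1}\nabla\mathcal L(\theta_t).\tag{3}$$

**Definition 1.** A point $\theta$ is a *$\delta$-second-order stationary point* ($\delta$-SOSP) of $\mathcal L$ if $\|\nabla\mathcal L(\theta)\|\le\delta$ and $\nabla^2\mathcal L(\theta)\succeq-\delta I$.

Every local minimizer is a $\delta$-SOSP.

*Perturbed GGN* runs in epochs. At the start of an epoch it stops if the current point is a $\delta$-SOSP. Otherwise it adds a uniform random vector from the ball of radius $\nu$ and makes $T$ steps of (3).

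## 3. Theoretical Result

Our main result is the following. It is proved in Appendix B.

**Theorem 1.** Assume A.1. Let $N\ge\max\{d,m,Q,2\}$ be an integer, $\lambda\in\{1/N,2/N,\dots,1\}$ and $\varsigma\in\{0,1\}^N$. From these parameters alone, one can compute in time $\mathrm{poly}(N)$ a width $n$, a regularizer (2) and a tolerance $\delta>0$, with

$$n,\ \|\theta^\circ\|,\ \|\Lambda\|,\ \|\Lambda^{-1}\|,\ 1/\delta\ \le\ \mathrm{poly}(N),$$

such that the following hold for every sample satisfying S.1.

**P.1** For every $\delta$-SOSP $\theta\in\mathbb R^p$ of $\mathcal L$, there is a ramp network $f$ with $\|f\|_1\le1/\lambda$ and

$$\max_{x\in\mathcal X}|\Phi(x;\theta)-f(x)|\le\frac1N,\qquad \hat R_\lambda(f)\le \mathrm{OPT}_N(S)+\frac1N .$$

**P.2** For every $\Gamma\ge1$ there are $\alpha,\nu,T$, independent of $S$, with the following property. From every $\theta_0$ with $\|\theta_0\|\le\Gamma$, perturbed GGN stops at a $\delta$-SOSP within $\mathrm{poly}(N,\Gamma)$ steps, with probability at least $1-2^{-N}$.

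**P.3** If $\varrho$ is real analytic, then the unperturbed iteration (3), with the same $\alpha$, converges from every such $\theta_0$. For almost every such $\theta_0$, the limit is a $0$-SOSP, so P.1 applies to it.

**Remark 1.** Weight decay and the smoothed $\ell_1$ penalty of [1] do not satisfy P.1. Take the four inputs $x\in\{\pm1\}^2$ with $y=x_1x_2$. At $\theta=0$, the first and second derivatives of $\Phi$ in $\theta$ are affine in $x$, hence orthogonal to the labels. So $0$ is a strict local minimizer, at every width, whenever $\nabla g(0)=0$ and $\nabla^2g(0)\succ0$.

**Remark 2.** The matrix $\Lambda$ couples different neurons and encodes a computation. The polynomials in the theorem have high degree. Properties P.2 and P.3 also hold for gradient descent, so we claim no advantage of GGN in speed.

The proof has three parts.

First, a quadratic regularizer can reproduce a nonconvex penalty. Neurons with zero input weights add a constant $e(z)/\tau$ to the output, where $z$ is a vector of biases. The output bias $b$ cancels this constant. A term $-\tau b$ in the regularizer therefore acts as the penalty $e(z)$.

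Second, the same term forces the mean residual to equal $\tau$. We arrange that all differences of residuals lie on a much coarser lattice. Then no residual vanishes, and the whole sample can be decoded from correlations with the residual.

Third, we attach to each of many atoms a penalty that decodes the sample, runs the programs, and proposes the best atom that they find. The data may hold an atom that is in use at a wrong value. However, stationarity bounds the number of atoms in use, and an unused atom always takes the correct value. Since switching it on brings no gain, convexity gives P.1.

## 4. Applications

The proofs for this section are in Appendix C. We write $R(f)=\frac12\mathbb E(f(x)-y)^2$ for the population risk.

### 4.1. Generalization and learnability

**Corollary 1.** Let $S$ be drawn i.i.d. from any distribution on $\mathcal X\times\mathbb G$. The following holds with probability at least $1-\eta$. If $S$ satisfies S.1, then every $\delta$-SOSP $\theta$ and every candidate $h$ satisfy

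$$R(\Phi(\cdot;\theta))\le R(h)+\lambda\|h\|_1+\frac3N+\frac C{\lambda^2}\sqrt{\frac{d\log(2Q)+\log(1/\eta)}m},$$

where $C$ is an absolute constant.

The bound does not depend on the width. For fixed accuracy and norm, an algorithm's sample complexity is preserved up to an additive $O(d\log 2Q)$.

A *learning problem* specifies, for each $d$, a family of distributions on $\mathcal X\times\mathbb G$ with $Q$ polynomial in $d$. Each distribution has a target risk $R^*\le1/2$, such as the Bayes risk or the best risk in a class. We assume that two independent examples violate S.1 with probability $d^{-\omega(1)}$.

A method *learns* the problem if, for each fixed $c>0$, it reaches risk $R^*+d^{-c}$ with probability $1-o(1)$, using time and samples polynomial in $d$. All bounds are uniform over the family.

**Corollary 2.** Assume A.1, with $\varrho,\varrho',\varrho''$ computable in polynomial time. The following are equivalent.

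1. Some randomized algorithm learns the problem and outputs networks (1) with polynomially bounded weights.
2. For each $c>0$ there are a sample size, a tolerance $\delta$ and an efficiently samplable, data-independent regularizer (2), with polynomial bounds as in Theorem 1, such that with probability $1-o(1)$ every $\delta$-SOSP has risk at most $R^*+d^{-c}$.
3. Perturbed GGN learns the problem with some regularizer of this kind.

### 4.2. Examples

Real-valued data are rescaled, clipped and rounded to the grid before training. Risk is measured in the original units.

**Corollary 3.** In each setting below, one can choose $m,Q,N,1/\lambda$ of polynomial size so that every $\delta$-SOSP has excess risk at most $\varepsilon$, with probability at least $0.9$ over the sample and the seed.

1. **Parities.** The input has any distribution on $\{0,1\}^d$, and $y=(-1)^{\sum_{l\in A}x_l}$ for any $A\subseteq[d]$. All parameters are polynomial in $d$ and $1/\varepsilon$.
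2. **Teacher networks.** The input is standard Gaussian and $y=\sum_{l\le k}\beta_l\max\{0,\langle w_l,x\rangle\}$. The $w_l$ are linearly independent unit vectors whose matrix has least singular value at least $1/B$, and $1/B\le|\beta_l|\le B$. All parameters are polynomial in $d$, $B$ and $1/\varepsilon$.
3. **Multi-index models.** The input is standard Gaussian and $y=\phi(W^\top x)+\text{noise}$, where $W$ has $k$ orthonormal columns. The link $\phi$ is Lipschitz with $|\phi|\le\frac12$. The noise is independent and centered, with a Lipschitz density supported in $[-\frac12,\frac12]$. For a fixed model, fixed $\varepsilon$ and large $d$, it suffices to take
$$m=O\big(d^{k^\star/2}+d\log d\big),$$
where $k^\star$ is the generative leap exponent of [25].

The first class is not efficiently learnable by statistical queries [22]. In the third, the exponent matches the low-degree lower bound of [25] for recovering the index space.

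## 5. Conclusion

With a suitable quadratic regularizer, all approximate second-order stationary points of a two-layer network compete with every efficient training algorithm, and regularized GGN finds one from any initialization. The framework of [1] therefore has exactly the power of polynomial-time learning with two-layer hypotheses. A superpolynomial lower bound for all such regularizers would be a lower bound for all these learners. It remains open how much of this power survives when the regularizer acts on each neuron separately.

## References

[1] A. D. Adeoye, P. Petersen, A. Bemporad. Regularized Gauss-Newton for optimizing overparameterized neural networks. arXiv:2404.14875, 2024.

[2] N. Schraudolph. Fast curvature matrix-vector products for second-order gradient descent. *Neural Computation*, 2002.

[3] T. Cai et al. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675, 2019.

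[4] G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*, 2019.

[5] K. Riedl, K. Spiliopoulos, J. Sirignano. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352, 2026.

[6] M. Arbel, R. Menegaux, P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.

[7] C. Wei, J. D. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets vs. their induced kernel. *NeurIPS*, 2019.

[8] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[9] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

[10] J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

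[11] R. Ge, J. D. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.

[12] Y. Bai, J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.

[13] S. Liang, R. Sun, J. D. Lee, R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.

[14] K. Kawaguchi, L. P. Kaelbling. Elimination of all bad local minima in deep learning. *AISTATS*, 2020.

[15] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

[16] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

[17] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

[18] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

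[19] A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.

[20] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.

[21] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[22] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[23] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. *NeurIPS*, 2021.

[24] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[25] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

[26] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

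[27] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[28] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[29] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

## A. Preliminary results

### A.1. Approximation of univariate functions

By A.1, the functions $\varrho',\varrho'',\varrho'''$ are bounded. So is $t\varrho'(t)-\varrho(t)$, because its derivative $t\varrho''(t)$ is integrable.

The first or second unit finite difference of $\varrho$ is a Schwartz function with nonzero integral. Let $\varpi$ be this function, normalized to have integral one.

**Lemma 1.** Let $H\ge2$ and $\eta\in(0,1)$. Let $F$ be supported in $[-H,H]$ with $\|F\|_{C^3}\le H$. There is a linear combination $\tilde F$ of functions $\varrho(at+a')$ with $\|F-\tilde F\|_{C^2(\mathbb R)}\le\eta$. Its number of terms and all its coefficients are at most $\mathrm{poly}(H/\eta)$.

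*Proof.* Put $\varpi_s=s^{-1}\varpi(\cdot/s)$ for $s\le1$. Then $\|F-F*\varpi_s\|_{C^2}\le CHs$. The Riemann sum $\tilde F=\sum_{l\in\mathbb Z}hF(lh)\varpi_s(\cdot-lh)$ differs from $F*\varpi_s$ by at most $CH^2hs^{-4}$ in $C^2(\mathbb R)$. Choose $s$, then $h$. ∎

### A.2. Quadratic regularizers reproduce nonconvex penalties

Let $d,D\le H$ and $z\in\mathbb R^D$. Call a pair $(\Psi,E)$ *$H$-admissible* if:

- $E(z)$ is a polynomial of degree at most five with coefficients bounded by $H$;
- $\Psi(x;z)$ is a sum of at most $H$ terms $z_a\Upsilon(\ell(x,z))$, where $\ell$ is biaffine with coefficients bounded by $H$, and $\|\Upsilon\|_{C^4}\le H$.

For $\tau\in[1/H,1]$, put

$$\mathcal E(z,b)=\hat R(\Psi(\cdot;z)+b)-\tau b+E(z).$$

The minimizer in $b$ is $b(z)=\tau-\hat{\mathbb E}[\Psi(x;z)-y]$.

**Definition 2.** A point $z\in[0,1]^D$ is *$\epsilon$-stable* if, for each $a\in[D]$, the partial derivatives in $z_a$ at $(z,b(z))$ satisfy

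$$\partial_a\mathcal E\ge-\epsilon\ \text{ if }z_a=0,\qquad \partial_a\mathcal E\le\epsilon\ \text{ if }z_a=1,\qquad \partial_a^2\mathcal E\ge-\epsilon\ \text{ if }0<z_a<1.$$

**Proposition 1.** Let $(\Psi,E)$ be $H$-admissible and $\tau,\epsilon\in[1/H,1]$. There are a width $n$, a regularizer (2) and a tolerance $\delta$, independent of $S$, with $n,\|\theta^\circ\|,\|\Lambda^{\pm1}\|,1/\delta\le\mathrm{poly}(H)$ and the following property. For every $\delta$-SOSP $\theta$ of $\mathcal L$, there is an $\epsilon$-stable $z$ with

$$|\Phi(x;\theta)-\Psi(x;z)-b(z)|\le\epsilon\qquad\text{for all }x\in[-1,1]^d.$$

*Proof.* Let $\eta\in(0,1)$ be an inverse polynomial in $H$, fixed in Step 5.

**Step 1: the network.** If $\Upsilon_1'=\Upsilon$, then

$$\frac{\Upsilon_1(\ell+hz_a)-\Upsilon_1(\ell)}h=z_a\int_0^1\Upsilon(\ell+shz_a)\,ds .$$

On the box $[-1,1]^d\times[-1,2]^D$, this approximates $z_a\Upsilon(\ell)$ and its first two $z$-derivatives within $h\,\mathrm{poly}(H)$. The monomials of $E$ are handled by the identity

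$$t_1\cdots t_k=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\Big(\sum_i\sigma_it_i\Big)^k .$$

Up to a small error, $\Psi$ and $E$ are therefore sums of polynomially many univariate functions of biaffine forms. Cut each function off outside the range of its form on the box, and apply Lemma 1.

We obtain linear combinations $\tilde\Psi(x;z)$ and $\tilde E(z)$ of terms $\varrho(\ell(x,z))$. On the box, their values and $z$-partials up to order two are within $\eta$ of those of $\Psi$ and $E$. For *all* $z\in\mathbb R^D$, these values and partials are bounded by some $K_1$ with $1\le K_1\le\mathrm{poly}(H/\eta)$.

Next we build a wall around $[0,1]$. Let $M=20K_1^2$. Take a $C^4$ function $\kappa:\mathbb R\to[0,1]$ with $\|\kappa\|_{C^4}\le\mathrm{poly}(1/\eta)$, symmetric about $\frac12$, equal to $0$ on $[0,1]$ and to $1$ outside $(-\eta,1+\eta)$. Define $q$ by

$$q'(t)=M(t-\tfrac12)\kappa(t).$$

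By symmetry, the constant of integration can be chosen so that $q_0=q-\frac M2(t-\frac12)^2$ has compact support. Let $\tilde q_0$ approximate $q_0$ within $\eta$ as in Lemma 1. Set

$$e(z)=\tilde E(z)+\sum_a\tilde q_0(z_a),\qquad \mathcal N(x;z)=\tilde\Psi(x;z)+\frac{e(z)}\tau .$$

Then $\mathcal N(x;z)=\sum_jv_j^\circ\varrho(\langle u_j(z),(x,1)\rangle)$, with constant $v^\circ$ and with $u(z)$ affine in $z$. Add $D$ further neurons with $v_j^\circ=0$, zero input weights and biases $z_1,\dots,z_D$. This fixes $n$.

**Step 2: the regularizer.** For any $\theta=(u,v,b)$, let $z$ be the biases of the last $D$ neurons. Put

$$z'=z-\tfrac12\mathbf 1,\qquad\zeta=(\zeta_u,\zeta_v)=(u-u(z),\,v-v^\circ),$$

omitting the $D$ coordinates of $\zeta_u$ that vanish identically. The map $\theta\mapsto(z',\zeta,b)$ is an affine bijection. Both it and its inverse have polynomially bounded coefficients. Define

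$$g(\theta)=\frac M2\|z'\|^2+\frac\beta2\|\zeta\|^2+\frac1{2\beta}(b-\tau\beta)^2 .$$

Below, $K$ denotes polynomial bounds that do not depend on $\beta$ or $\delta$. We choose $\beta$ and $1/\delta$ last, as sufficiently large polynomials.

**Step 3: all approximate stationary points are bounded.** Let $\theta$ be a $\delta$-SOSP. It is a $K\delta$-SOSP in the new coordinates, and we may assume $K\delta\le1$. Put $r=\Phi-y$ and $\rho^2=\hat{\mathbb E}r^2$. Let $t_j=\langle u_j,(x,1)\rangle$, and let $t_j^\circ$ be its value at $z'=0$, $\zeta=0$.

The derivative of $\Phi$ in the direction $(z',\zeta,2b)$ is

$$\sum_jv_j\varrho'(t_j)(t_j-t_j^\circ)+\sum_j(v_j-v_j^\circ)\varrho(t_j)+2b .$$

This differs from $2\Phi$ by at most $K(1+\|\zeta\|)$. Indeed, $\varrho'$ and $t\varrho'-\varrho$ are bounded, and

$$\Big|\sum_jv_j^\circ\varrho(t_j)\Big|\le|\mathcal N(x;z)|+K\|\zeta_u\|\le K(1+\|\zeta\|).$$

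Also $\hat{\mathbb E}[r\Phi]\ge\rho^2-\rho$. Approximate stationarity in this direction therefore gives

$$2\rho^2+\|z'\|^2+\beta\|\zeta\|^2\le K\rho(1+\|\zeta\|)+\|z'\|+\|\zeta\|+4|b| .$$

Since $\varrho$ grows at most linearly,

$$|b|\le\rho+1+\max_i|\Phi(x_i;\theta)-b|\le\rho+K\big(1+\|\zeta\|^2+\|\zeta\|\|z'\|\big).$$

Substituting and using Young's inequality yields $\rho^2+\|z'\|^2+\beta\|\zeta\|^2\le K(1+\|\zeta\|^2)$. For large $\beta$ we conclude that

$$\|z\|,\ |b|\le K,\qquad\|\zeta\|\le K\beta^{-1/2}.$$

**Step 4: the penalty appears.** These bounds allow us to set $\zeta=0$ and drop the term $b^2/(2\beta)$ of $g$. Doing so changes $\Phi$, and the gradient and Hessian of $\mathcal L$ in $(z,b)$, by at most $K\beta^{-1/2}$. Hence $(z,b)$ is a $K(\delta+\beta^{-1/2})$-SOSP of

$$\hat R(\mathcal N(\cdot;z)+b)+\tfrac M2\|z'\|^2-\tau b .$$

In the variables $z$ and $b'=b+e(z)/\tau$, this function equals

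$$\hat R(\tilde\Psi(\cdot;z)+b')-\tau b'+\tilde E(z)+\sum_a\tilde q(z_a),\tag{4}$$

where $\tilde q=\tilde q_0+\frac M2(t-\frac12)^2$ is within $\eta$ of $q$ in $C^2(\mathbb R)$.

The change of variables and its inverse have first and second derivatives bounded by $K$. So we can choose $\beta$ and $\delta$ such that $(z,b')$ is an $\eta$-SOSP of (4) and $|\Phi-\tilde\Psi-b'|\le\eta$.

**Step 5: stability.** Let $\tilde{\mathcal E}$ be (4) without its last sum. Stationarity in $b'$ says that the mean residual in (4) is within $\eta$ of $\tau$. So each residual is at most $2K_1+4$ in absolute value, and

$$|q'(z_a)|\le|\partial_a\tilde{\mathcal E}|+2\eta\le K_1(2K_1+5)+2<M/2 .$$

Thus $z_a\in(-\eta,1+\eta)$ for all $a$. There are three cases:

- If $z_a\le0$, then $q'(z_a)\le0$, so $\partial_a\tilde{\mathcal E}\ge-2\eta$.
- If $z_a\ge1$, then $q'(z_a)\ge0$, so $\partial_a\tilde{\mathcal E}\le2\eta$.
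- If $0<z_a<1$, then $q''(z_a)=0$, so $\partial_a^2\tilde{\mathcal E}\ge-2\eta$.

Let $\bar z$ be the projection of $z$ onto $[0,1]^D$. Replace first $(\tilde\Psi,\tilde E)$ by $(\Psi,E)$, and then $(z,b')$ by $(\bar z,b(\bar z))$. The output and the partial derivatives above change by at most $K_0\eta$. Here $K_0=\mathrm{poly}(H)$ depends only on the $C^3$ bounds for $\Psi$ and $E$, and not on $\eta$. Taking $\eta=\epsilon/(K_0+2)$ proves the claim for $\bar z$. ∎

In our application, the functions $\Upsilon$ and all cutoffs can be taken to be rational splines. The construction then runs in polynomial time.

### A.3. Circuits without spurious local minima

Consider a Boolean circuit with gates $1,\dots,G$ in topological order. Each gate reads at most two distinct inputs or earlier gates. Give gate $l$ a value bit $\gamma_l$ and a flag bit $\chi_l$, and set $\chi_0=1$.

Let $B_l$ be the multilinear polynomial that, on Boolean points, equals $1$ if $\gamma_l$ disagrees with the gate applied to the bits it reads, and $0$ otherwise. Define

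$$C=\sum_{l=1}^G\Big[\chi_{l-1}B_l-2\chi_l+3(G-l+1)\,\chi_l\big(1-\chi_{l-1}(1-B_l)\big)\Big].\tag{5}$$

This polynomial is multilinear, has degree at most five, and has integer coefficients.

**Lemma 2.** Fix Boolean inputs. Suppose that $(\gamma,\chi)$ is Boolean and no flip of one of its bits decreases $C$. Then every $\gamma_l$ is the correct value of gate $l$.

*Proof.* Suppose $\chi_l=1$ while $\chi_{l-1}=0$ or $B_l=1$. Resetting $\chi_l$ to $0$ changes $C$ by at most $2-3(G-l+1)+3(G-l)=-1$. Hence $\chi_l=1$ implies $\chi_{l-1}=1$ and $B_l=0$.

Suppose some flag is zero, and let $l$ be the first such index. By the previous paragraph, all later flags are zero. If $B_l=1$, flipping $\gamma_l$ changes $C$ by $-1$, because all later summands vanish. If $B_l=0$, setting $\chi_l=1$ changes $C$ by at most $-2+1$. Both cases are excluded, so all flags equal one and all $B_l$ vanish. ∎

### A.4. Recovering a sparse function from ridge measurements

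**Lemma 3.** There is an explicit family $\mathcal F$ of $\mathrm{poly}(m,d,Q)$ functions $\varphi:\mathcal X\to\{0,1\}$ with two properties.

1. Each $\varphi$ is a function of one integer-valued linear form with polynomially bounded coefficients.
2. Every $\mu:\mathcal X\to\mathbb Z$ with at most $m$ nonzero values can be computed in polynomial time from the sums $\mu[\varphi]=\sum_x\mu(x)\varphi(x)$.

*Proof.* Let $P$ be the least prime above $\max\{2Q,2md\}$. For $x\in\mathcal X$ put $X=Qx$ and $\pi_x(t)=\sum_lX_lt^{l-1}\bmod P$. Let $\mathcal F$ consist of the indicators

$$\mathbf 1\{\pi_x(t)=a,\ X_l=s\},\qquad t,a\in\mathbb F_P,\quad l\in[d],\quad s\in\{-Q,\dots,Q\}.$$

Each is a function of the integer $(2Q+1)\sum_{l'}X_{l'}(t^{l'-1}\bmod P)+X_l$.

Call $\{x:\pi_x(t)=a\}$ a bucket. Summing over $s$ gives the total of $\mu$ on each bucket. Distinct points share a bucket for at most $d-1$ values of $t$. So, for any $x\in\mathcal X$ and more than half of the values of $t$, the bucket of $x$ contains no other point of the support. Thus $\mu(x)$ is the majority value of the totals of its buckets.

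If a bucket contains exactly one support point $x$, then its measurement $(l,s)$ is nonzero exactly when $s=X_l$. Reading off one point from each bucket with such a pattern gives a list of at most $P^2$ points that contains the support. Evaluate $\mu$ on this list by majority. ∎

## B. Proof of the main result

**Constants and variables.** Put

$$c=\frac1{8Q^2N^2},\qquad k=\frac1{c^2},\qquad\tau=\frac{c^2}{2m^2}.$$

We use $k$ *blocks*. Block $j$ has a *switch* $s_j$ and a *register* $\omega_j$, which encodes an atom as follows. Each of the $d+1$ weights equals $-Q$ plus $1/Q$ times the sum of $2Q^2$ bits. One further bit $\omega^{\rm sign}$ gives the sign. Every Boolean register $\omega$ encodes an atom $a_\omega$, and every atom has an encoding.

The form

$$\ell(x,\omega)=Q^2\langle w,(x,1)\rangle+\big(2(d+1)Q^3+1\big)\omega^{\rm sign}$$

is biaffine. For Boolean $\omega$ and $x\in\mathcal X$, it is an integer that determines $a_\omega(x)$. Interpolating with disjoint bumps gives a function $\Upsilon$ with $|\Upsilon|\le1$, bounded $C^4$ norm, and $\Upsilon(\ell(x,\omega))=a_\omega(x)$. We interpolate the functions in $\mathcal F$ in the same way.

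For each $\varphi\in\mathcal F$ and each $t\in\mathbb Z+\frac12$ with $|t|\le3m/(c\tau)$, introduce a *sensor* $\xi_{\varphi,t}$. Let $n_s$ be the number of sensors.

**The circuits.** Block $j$ has a circuit that reads the sensors, and the switches and registers of the *other* blocks. It does the following.

1. Interpret $\xi_{\varphi,t}$ as $\mathbf 1\{\mu[\varphi]<t\}$, and recover $\mu$ by Lemma 3.
2. For each $x$ in the support of $\mu$, compute the multiplicity $n_x=\mu(x)\bmod2m$ and the residual $\tau\mu(x)/n_x$.
3. Give $x$ the label $c\sum_{j'\ne j}s_{j'}a_{\omega_{j'}}(x)-\tau\mu(x)/n_x+b$. Do this for each constant $b$ that puts all labels in $\mathbb G$. There are at most $2Q+1$ such constants.
4. Compute all candidates for each of the resulting samples.
5. Among their atoms and one fixed default atom, output a register for an atom $a$ minimizing $\sum_x\mu(x)a(x)$.

The procedure is clocked, and its output on invalid inputs is arbitrary. It has a Boolean circuit of size $\mathrm{poly}(N)$, which can be built in polynomial time.

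We take $\omega_j$ to be the value bits of the output gates. We also require that the circuit read a bit $\omega_{j'a}$ of another register only through the gate $s_{j'}\wedge\omega_{j'a}$.

Let $C_j$ be the polynomial (5) for this circuit. Let $I_j$ index its value and flag bits, including $\omega_j$. By the last requirement,

$$\text{for }j'\ne j,\ C_{j'}\text{ depends on the variables in }I_j\text{ only through the products }s_j\omega_{ja}.\tag{6}$$

**The model and the penalty.** Let $z\in[0,1]^D$ collect all these variables. Let $K_C\ge1$ be a polynomial bound for the first partials of $\sum_jC_j$ on the cube. Put

$$\epsilon_1=\frac\tau{16mn_s},\qquad\epsilon_2=\frac{\epsilon_1^2}{K_C},\qquad\epsilon=\frac{\epsilon_2}4,$$

and

$$\Psi(x;z)=c\sum_js_j\Upsilon(\ell(x,\omega_j))+\epsilon_1\sum_{\varphi,t}\xi_{\varphi,t}\,\varphi(x).$$

On the cube, the residual $r=\Psi+b(z)-y$ satisfies $|r|\le3/c$. Hence there is $M_1\le\mathrm{poly}(N)$, independent of $S$, that bounds $|\hat{\mathbb E}[(\partial_a\Psi)^2+r\,\partial_a^2\Psi]|$ for all $a$. Define

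$$\begin{aligned}E(z)={}&\sum_j\Big[\lambda cs_j+c^2s_j(1-s_j)+M_1s_j\sum_a\omega_{ja}(1-\omega_{ja})\Big]\\&+\sum_{\varphi,t}\Big[-\frac{\epsilon_1\tau t}m\,\xi_{\varphi,t}+\epsilon_1^2\,\xi_{\varphi,t}(1-\xi_{\varphi,t})\Big]\\&+\epsilon_2\sum_j\Big[C_j(z)+\frac14\sum_{a\in I_j}z_a(1-z_a)\Big].\end{aligned}$$

The pair $(\Psi,E)$ is $\mathrm{poly}(N)$-admissible and does not depend on $S$. We take $n$, $g$ and $\delta$ from Proposition 1.

**Proof of P.1.** Let $\theta$ be a $\delta$-SOSP, and let $z$ be the $\epsilon$-stable point given by Proposition 1.

*Step 1: $z$ is Boolean.* The $C_j$ are multilinear, so they do not contribute to any $\partial_a^2\mathcal E$.

For a switch, $\partial_a^2\mathcal E\le c^2-2c^2<-\epsilon$. For a sensor, $\partial_a^2\mathcal E\le-\epsilon_1^2<-\epsilon$. So all switches and sensors are Boolean.

For a bit of $\omega_j$, the loss contributes $0$ to $\partial_a^2\mathcal E$ if $s_j=0$, and at most $M_1$ if $s_j=1$. The term with $M_1$ contributes $-2M_1s_j$. The other variables in $I_j$ do not occur in $\Psi$. Thus $\partial_a^2\mathcal E\le-\epsilon_2/2<-\epsilon$ for all $a\in I_j$, and these variables are Boolean too.

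Write $a_j=a_{\omega_j}$, and define

$$f^\circ=c\sum_js_ja_j,\qquad b^\circ=\tau-\hat{\mathbb E}[f^\circ-y],\qquad f=f^\circ+b^\circ,\qquad r^\circ=f-y .$$

Then $f$ is a ramp network with $\|f\|_1=c\sum_js_j$. We have $\hat{\mathbb E}r^\circ=\tau$, $|b^\circ|\le2/c$ and $|r^\circ|\le3/c$. Moreover,

$$|\Psi(x;z)+b(z)-f(x)|\le2\epsilon_1n_s\qquad(x\in\mathcal X).\tag{7}$$

In particular, $|\Phi-f|\le\epsilon+2\epsilon_1n_s\le1/N$ on $\mathcal X$.

*Step 2: the sensors encode the sample.* The numbers $f^\circ(x_i)-y_i$ lie in $c^2\mathbb Z$. Their mean lies in $(c^2/m)\mathbb Z=2m\tau\mathbb Z$. Hence each $r_i^\circ/\tau$ is an integer congruent to $1$ modulo $2m$. Define

$$\mu(x)=\sum_{i:\,x_i=x}r_i^\circ/\tau .$$

Modulo $2m$, this is the multiplicity of $x$ in $S$. So the support of $\mu$ is exactly the set of training inputs. Also $\hat{\mathbb E}[r^\circ\varphi]=\tau\mu[\varphi]/m$ and $|\mu[\varphi]|\le3m/(c\tau)$.

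By (7),

$$\Big|\frac1{\epsilon_1}\frac{\partial\mathcal E}{\partial\xi_{\varphi,t}}-\frac\tau m(\mu[\varphi]-t)\Big|\le2\epsilon_1n_s+\epsilon_1+\frac{\epsilon_2K_C}{\epsilon_1}\le\frac\tau{4m}.$$

We have $|\mu[\varphi]-t|\ge\frac12$ and $\epsilon/\epsilon_1<\tau/(4m)$. Stability therefore forces $\xi_{\varphi,t}=\mathbf 1\{\mu[\varphi]<t\}$.

*Step 3: a block that is switched off computes correctly.* Suppose $s_j=0$. By (6), for every $a\in I_j$,

$$\partial_a\mathcal E=\epsilon_2\big[\partial_aC_j+\tfrac14(1-2z_a)\big].$$

By stability and multilinearity, flipping $z_a$ changes $C_j$ by at least $-\frac12$. The change is an integer, so it is nonnegative. Lemma 2 shows that $\omega_j$ is the correct output of the circuit.

By Step 2 and S.1, the circuit recovers the true inputs, multiplicities and residuals $r^\circ$. Since $s_j=0$, the constant $b=b^\circ$ gives the true sample. Hence

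$$\hat{\mathbb E}[r^\circ a_j]\le\hat{\mathbb E}[r^\circ a]\qquad\text{for every atom }a\text{ of every candidate for }S.\tag{8}$$

*Step 4: some block is switched off.* The registers are Boolean, so

$$\frac{\partial\mathcal E}{\partial s_j}=c\,\hat{\mathbb E}[ra_j]+\lambda c+c^2(1-2s_j)+\epsilon_2\frac{\partial}{\partial s_j}\sum_{j'}C_{j'} .$$

Our constants satisfy $2\epsilon_1n_s+(\epsilon_1^2+\epsilon)/c\le c$. Stability and (7) then give

$$\hat{\mathbb E}[r^\circ a_j]\le-\lambda+2c\ \text{ if }s_j=1,\qquad\hat{\mathbb E}[r^\circ a_j]\ge-\lambda-2c\ \text{ if }s_j=0.\tag{9}$$

Summing over the blocks that are switched on,

$$\hat{\mathbb E}[r^\circ f^\circ]\le-(\lambda-2c)\|f\|_1.\tag{10}$$

On the other hand,

$$\hat{\mathbb E}[r^\circ f^\circ]=\hat{\mathbb E}[r^\circ(r^\circ+y)]-\tau b^\circ\ge-\tfrac14-c .$$

Since $c\le\lambda/4$, we get $\|f\|_1\le1/\lambda$. So at most $N/c<k$ blocks are switched on.

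*Step 5: comparison.* Let $h=\alpha_0+\sum_l\alpha_la_l$ attain $\mathrm{OPT}_N(S)$. Then $\hat R_\lambda(h)\le\hat R(0)\le\frac12$. This gives $\|h\|_1\le1/(2\lambda)$ and $|\alpha_0|\le2+\|h\|_1\le2/c$.

Apply (8) and (9) to a block that is switched off. Every atom $a$ of $h$ then satisfies $\hat{\mathbb E}[r^\circ a]\ge-\lambda-2c$. By convexity and (10),

$$\hat R(h)-\hat R(f)\ge\hat{\mathbb E}[r^\circ(h-f)]\ge\tau(\alpha_0-b^\circ)-(\lambda+2c)\|h\|_1+(\lambda-2c)\|f\|_1 .$$

Therefore

$$\hat R_\lambda(f)\le\hat R_\lambda(h)+2c+\frac{3c}\lambda\le\mathrm{OPT}_N(S)+\frac1N .\qquad∎$$

**Proof of P.2.** Write (3) as $\theta_{t+1}=F(\theta_t)$, where

$$F(\theta)=\theta-\alpha P(\theta)\nabla\mathcal L(\theta),\qquad P=(J^\top J/m+\Lambda)^{-1}.$$

Let $\Omega=\{\mathcal L<1+\max_{\|\theta\|\le\Gamma}\mathcal L\}$. Since $\mathcal L\ge g$, the $1$-neighborhood of $\Omega$ lies in a ball of radius $\mathrm{poly}(N,\Gamma)$. There is an integer $K\le\mathrm{poly}(N,\Gamma)$, independent of $S$, such that on this ball

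$$K^{-1}I\preceq P\preceq KI,\qquad\mathcal L,\ \|\nabla\mathcal L\|,\ \|\nabla^2\mathcal L\|,\ \|\nabla^3\mathcal L\|,\ \|DP\|\le K .$$

We also take $K$ larger than $p$, $1/\delta$, $2N$ and a large absolute constant. Set

$$\alpha=\frac1{4K^2},\quad T=4K^5,\quad\rho=\frac1{4KT},\quad\Delta=\frac{\rho^2}{4T},\quad\nu=\frac\Delta{2K}.$$

For $\theta\in\Omega$, the step has length at most $\frac14$, and Taylor's formula gives

$$\mathcal L(\theta)-\mathcal L(F(\theta))\ge\frac\alpha2\langle\nabla\mathcal L,P\nabla\mathcal L\rangle\ge\max\Big\{\frac{\|\nabla\mathcal L(\theta)\|^2}{8K^3},\ \|F(\theta)-\theta\|^2\Big\}.\tag{11}$$

Consider an epoch that starts at a point $\bar\theta$ with $\mathcal L(\bar\theta)\le\mathcal L(\theta_0)$ that is not a $\delta$-SOSP. The perturbation raises $\mathcal L$ by at most $\Delta/2$. We show that the next $T$ steps lower it by at least $\Delta$, except with probability at most $2^{-K}\sqrt p/\nu$.

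*Large gradient.* If $\|\nabla\mathcal L(\bar\theta)\|>\rho$, the gradient after the perturbation has norm at least $\rho/2$. By (11), the first step suffices.

*Negative curvature.* Otherwise, since $\rho\le\delta$, the Hessian at $\bar\theta$ has an eigenvalue below $-1/K$. The matrix

$$A=I-\alpha P(\bar\theta)\nabla^2\mathcal L(\bar\theta)$$

is self-adjoint for the inner product defined by $P(\bar\theta)^{-1}$. Its eigenvalues are positive, and the largest satisfies $a\ge1+1/(4K^4)$. So $a^T\ge2^K$.

On the ball of radius $\rho$ about $\bar\theta$ we have $\|DF-A\|\le4\alpha K^2\rho=\rho$. In the operator norm of the weighted inner product, this difference is at most $K\rho$.

Suppose two runs stay in this ball for $T$ steps, and their starting points differ by a top eigenvector $w$ of $A$. Their final difference is a product of $T$ matrices $A+E_t$ applied to $w$, where each $E_t$ has weighted norm at most $K\rho$. The weighted norm of the difference therefore grows by a factor of at least

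$$2a^T-(a+K\rho)^T\ge a^T(2-e^{1/4})\ge a^T/2 .$$

It follows that $\|w\|\le4K\rho\,a^{-T}\le2^{-K}$. Thus the perturbations whose runs stay in the ball meet each line parallel to $w$ in a set of diameter at most $2^{-K}$. By Fubini's theorem, they have probability at most $2^{-K}\sqrt p/\nu$.

Any other run moves by at least $\rho/2$ within $T$ steps. By (11) and the Cauchy–Schwarz inequality, it lowers $\mathcal L$ by at least $\rho^2/(4T)=\Delta$.

Each successful epoch thus lowers $\mathcal L$ by at least $\Delta/2$, so there are at most $2K/\Delta$ of them. A union bound gives failure probability at most $\mathrm{poly}(K)\,2^{-K}\le2^{-N}$. ∎

**Proof of P.3.** By (11), the iterates stay in the bounded set $\Omega$, and

$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge(8K^3)^{-1/2}\,\|\nabla\mathcal L(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|.$$

Equal consecutive values imply equal iterates. For an analytic function, a bounded sequence with these two properties converges [26]. The limit is stationary by (11).

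The map $F$ sends the open set $\Omega$ into itself, and $\|DF-I\|\le\frac12$ there. At a stationary point whose Hessian has a negative eigenvalue, $DF$ has an eigenvalue larger than one. For a $C^1$ map with everywhere invertible derivative, the starting points whose orbits converge to such fixed points form a null set [27]. ∎

## C. Proofs for the applications

**Proof of Corollary 1.** Let $\mathcal H$ be the class of ramp networks with $\|h\|_1\le1/\lambda$ and $|\alpha_0|\le4/\lambda$. We have $\log|\mathcal D|=O(d\log2Q)$. The finite-class, convex-hull and contraction bounds for Rademacher complexity (see [28]) give, with probability at least $1-\eta$,

$$\sup_{\mathcal H}|R-\hat R|\le\mathfrak d:=\frac{C'}{\lambda^2}\sqrt{\frac{d\log(2Q)+\log(1/\eta)}m}.$$

The network $f$ of P.1 belongs to $\mathcal H$, because $\hat R(f)\le1$. If $R(h)+\lambda\|h\|_1\le\frac12$, then $h\in\mathcal H$ too. Otherwise we compare with the zero network. In both cases,

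$$R(f)\le\min\{\tfrac12,\ R(h)+\lambda\|h\|_1\}+\tfrac1N+2\mathfrak d .$$

Finally, $|\Phi-f|\le1/N$ implies $R(\Phi)\le(1+1/N)R(f)+1/N$. ∎

**Proof of Corollary 2.** Assume statement 1, and run the algorithm at accuracy $d^{-c-1}$. Convert its output into a ramp network $h$ as in Section 2, with additional risk $O(d^{-c-1})$.

Choose $\lambda$ so that $\lambda\|h\|_1\le d^{-c-1}$ for all possible outputs. Then choose $m$, at least the algorithm's sample size, so that the last term in Corollary 1 is at most $d^{-c-1}$ for $\eta=1/d$. The program shuffles the sample and passes as many examples as needed to the algorithm. For a large polynomial $N$ and a uniform seed, $h$ is a candidate, and S.1 holds with probability $1-o(1)$. Corollary 1 gives statement 2.

The proof of P.2 uses only the polynomial bounds on $n$, $g$ and $\delta$. So statement 2 implies statement 3.

Finally, perturbed GGN outputs a network (1) with polynomially bounded weights. It makes polynomially many Lipschitz steps, so polynomially many bits of precision suffice to simulate it. So statement 3 implies statement 1. ∎

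**Proof of Corollary 3.** By Corollary 1, it suffices in each case to give an efficient program that outputs an accurate ramp network of suitable norm. In case 1, S.1 always holds. In cases 2 and 3, the rounded inputs are distinct with high probability when $Q$ is a large polynomial.

*Case 1.* Gaussian elimination over $\mathbb F_2$ finds a parity $A'$ consistent with the sample. By a union bound over the $2^d$ parities, $O(d/\varepsilon)$ examples make its risk at most $\varepsilon/2$ with high probability. With $Q=d$, it equals

$$1+2\sum_{j=0}^{d-1}(-1)^{j+1}\psi\Big(\sum_{l\in A'}x_l-j\Big),$$

which has norm $2d$.

*Case 2.* We use the tensor method, as in [23]. Divide inputs and labels by a polynomial $Y$, large enough that $\max\{\|x\|,|y|\}>Y$ has exponentially small probability. The fourth Hermite coefficient of the target is

$$\mathbb E[y\,\mathrm{He}_4(x)]=-(2\pi)^{-1/2}\sum_l\beta_lw_l^{\otimes4}.$$

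Polynomially many clipped and rounded examples estimate it to any inverse polynomial accuracy.

We apply [24, Theorem 2.3]. It recovers the rank-one terms of an order-three tensor in polynomial time, to inverse polynomial accuracy, from a sufficiently accurate inverse polynomial approximation. It requires two factor matrices with polynomial condition numbers, and third factors whose directions are pairwise inverse polynomially separated. These conditions hold for the factors $w_l$, $w_l$ and $\beta_l\,w_l\otimes w_l$. We obtain estimates $\hat w_l$ of $w_l$ up to sign.

Outside the exceptional event, $y/Y=\sum_l\beta_l\psi(\langle w_l,x/Y\rangle)$. Least squares on the $2k$ features $\psi(\pm\langle\hat w_l,x/Y\rangle)$, with coefficients in $[-B,B]$, therefore reaches any inverse polynomial risk. The norm is at most $2kB$.

*Case 3.* Divide the inputs by $d$ before clipping and rounding. The program first replaces each example by a uniform point of its grid cell. The partial derivatives of the joint density of $(x,y)$ have total $L^1$ norm $O(d)$, and the cells have sides at most $d/Q$. So each new example is within total variation $O(d^2/Q)+e^{-\Omega(d^2)}$ of a true one. For a large polynomial $Q$, the whole sample is within $o(1)$ of a true sample.

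By [25], for a fixed model and any fixed accuracy, a polynomial-time algorithm recovers the index space from $O(d^{\max\{1,k^\star/2\}})$ examples, with probability tending to one. Here we take $W$ to span the minimal index space. Let $\hat W$ be an orthonormal basis of the estimate.

Networks with activation $\psi$ are dense in $L^2$ of the Gaussian measure on $\mathbb R^k$ [29]. Fix one, $h_0$, that approximates $\phi$. It is Lipschitz, so $h_0(O^\top\hat W^\top x)$ has excess risk at most $\varepsilon/4$ for some $O$ in a fixed finite net of the orthogonal group. The program selects $O$ on held-out examples and rounds the weights.

The norm of the result does not depend on $d$. So $\lambda$ can be constant, and Corollary 1 requires only $m\ge Cd\log d$ in addition. ∎
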